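# Higher-order error expansion and minimax bin width selection for rose diagram

Claude

*Autonomous unpublished manuscript*

**Abstract** The radius of a rose diagram estimates the square root of twice a circular density. We expand its mean integrated square error (MISE) beyond the two leading terms, for independent data from a density that is bounded away from zero and has Sobolev smoothness $3/2<s<4$. The expansion contains the effect of an incomplete last bin and an aliasing term between the density and the bins. For non-uniform densities with $s\ge2$, it shows that the usual asymptotically optimal width can exceed the minimum MISE by an amount of order $n^{-1}$, and it gives a corrected width. We then consider data-based selection for densities bounded away from zero and from uniformity. For every $s>3/2$, the minimax excess MISE has order $n^{-\min\{(s+1)/3,\,3/2\}}$, and one plug-in rule attains this order without knowledge of $s$. Except at $s=3$ and $s=7/2$, we also obtain the exact local minimax constant.

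**Keywords** Rose diagram · Bin width estimator · Circular data · Hellinger risk · Minimax regret

## 1 Introduction

Let $\theta_1,\dots,\theta_n$ be independent directions with density $f$ on $[0,2\pi)$. A rose diagram with starting point zero and bin width $h\in(0,2\pi]$ has $m:=\lceil2\pi/h\rceil$ bins $B_k:=[(k-1)h,\min\{kh,2\pi\})$. The first $m-1$ bins have length $h_k=h$. The last has length $h_m=ch$, where $c:=2\pi/h-m+1\in(0,1]$. We call $h$ an equal split if $c=1$.

If $B_k$ contains $\nu_k$ observations, the radius on $B_k$ is $\hat r(\theta;h):=\sqrt{2\nu_k/(nh_k)}$. It estimates $r=r_f:=\sqrt{2f}$. Put $R(g):=\int_0^{2\pi}g^2$, $R_1:=R(r')$ and $\mathrm{MISE}(h):=\mathrm E\,R(\hat r(\cdot;h)-r)$.

For a positive, twice continuously differentiable density, Theorem 1 of Tsuruta and Sagae (2023) states that, as $h\to0$ and $nh\to\infty$,
$$\mathrm{MISE}(h)=\mathrm{AMISE}(h)+o(h^2+(nh)^{-1}),\qquad \mathrm{AMISE}(h):=\frac{h^2R_1}{12}+\frac{\pi}{nh}.\tag{1}$$
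The AMISE is minimized by $h_{\rm opt}:=\{6\pi/(nR_1)\}^{1/3}$. Those authors also proposed a biased cross-validation estimator of $h_{\rm opt}$ and left its convergence rate open.

The MISE above is a multiple of the Hellinger risk of the histogram, for which Kanazawa (1993) and Birgé and Rozenholc (2006) gave first-order formulas. For the $L_2$ risk, Scott (1979) found the leading terms, and Freedman and Diaconis (1981) determined the minimum up to $O(n^{-1})$ under conditions on $f''$. Among data-based rules, Stone (1985) proved first-order optimality of cross-validation, and Wand (1997) studied plug-in rules. Saumard and Navarro (2021) proved Kullback–Leibler oracle inequalities with leading constant near one. For kernel estimators, Hall and Marron (1991) and Fan and Marron (1992) established limits on the accuracy of bandwidth selection.

This study aims to determine how closely a bin width can approach the exact minimum of the MISE. The criterion is the regret
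$$\mathrm{Reg}_f(h):=\mathrm{MISE}(h)-\inf_{0<h'\le2\pi}\mathrm{MISE}(h').$$
As usual in bandwidth selection, we judge a data-based width by evaluating this deterministic function at it. Equation (1) yields only $\mathrm{Reg}_f(h_{\rm opt})=o(n^{-2/3})$.

We assume that $f$ is bounded away from zero and that $r$ has Sobolev smoothness $s>3/2$. We first identify the terms hidden in the remainder of (1). For densities bounded away from uniformity, we then find the minimax rate of the regret and, for $s\ne3,7/2$, its exact local constant. When $s>2$, our data-based width has expected regret $o(n^{-1})$, which $h_{\rm opt}$ does not achieve even when $f$ is known.

Section 2 gives the expansion and the corrected width, and Sect. 3 treats data-based selection. Section 4 contains an example, and Sect. 5 concludes. The proofs are in the appendices.

## 2 Optimal bin width of the rose diagram estimator

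Section 2.1 refines (1), and Sect. 2.2 minimizes the result. Functions on the circle are extended periodically. For $g=\sum_jg_je^{ij\theta}$, define $g^{[s]}:=\sum_j|j|^sg_je^{ij\theta}$ and $|g|_s:=R(g^{[s]})^{1/2}$. The Sobolev space $H^s$ consists of the functions with $|g|_s<\infty$. For constants $a,L>0$, we use two assumptions:

(B1) $r\ge a$ and $|r|_s\le L$.

(B2) $R_1\ge a$.

Let $\mathcal F_s$ be the class of densities satisfying both. These classes decrease as $s$ increases. Unless a density or a sequence of densities is specified, order symbols are uniform and depend only on $s$, $a$ and $L$. Any density covered by (1) satisfies (B1) with $s=2$ for some $a$ and $L$.

### 2.1 Expansion of the MISE

Let $p_k:=\int_{B_k}f$. For a binomial variable $\nu\sim B(n,p)$, put
$$\chi_n(p):=2\mathrm E(\sqrt\nu-\sqrt{np})^2,\qquad w_n(p):=\chi_n(p)-(1-p)/2 .$$
With $x:=2\pi/h$ and $S_s(t):=\sum_{l\ge1}l^{-s-1}\sin lt$, define
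$$\begin{aligned}
T_1&:=-\frac{c}{2n}-\frac{c(1-c^2)}{12}r'(0)^2h^3+\frac{w_n(p_m)}{n},\\
A&:=-\frac{4}{x^{s+1}}\int_0^{2\pi}r'(\theta)\,r^{[s]}(\theta)\,S_s(x\theta)\,d\theta .
\end{aligned}$$
Set $T_2:=0$ if $s<3$. If $s\ge3$, set
$$T_2:=h^4\left\{\frac{R(r'^2/r)}{576}-\frac{R(r'')}{360}+\frac{c^2(1-c^2)}{12}r'(0)r''(0)\right\}-\frac{hR(r'/r)}{48n}+\frac{7R(1/r)}{16n^2h^2}.$$

**Theorem 1** *Assume that (B1) holds with $3/2<s<4$. There is $\eta=\eta(s)>0$ such that, for all $n$ and $h$,*
$$\mathrm{MISE}(h)=\mathrm{AMISE}(h)+T_1+T_2+A+O(h^{s+1+\eta}+\epsilon_{n,h}),\tag{2}$$
*where $\epsilon_{n,h}:=(nh)^{-2}$ if $s<3$, and $\epsilon_{n,h}:=n^{-2}h^{-1}+(nh)^{-3}$ if $s\ge3$.*

The proof is in Appendix A. The term $T_1$ describes the last bin. Its part $w_n(p_m)/n$ is $o(n^{-1})$ whenever $np_m\to\infty$.

The term $A$ is an aliasing effect, produced by components of $r$ with frequencies near multiples of $x$. It is $O(h^{s+1})$ uniformly. For each fixed $f$ it is $o(h^{s+1})$, by the Riemann–Lebesgue lemma. The uniform order cannot be lowered, as the densities in Appendix E show.

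### 2.2 Optimal width and the last bin

Define
$$x_0:=\frac{2\pi}{h_{\rm opt}}=\Big(\frac{4\pi^2nR_1}{3}\Big)^{1/3},\qquad \sigma:=\frac{\pi r'(0)^2}{R_1},\qquad \varphi(c):=c+\sigma c(1-c^2).$$
On $[0,1]$, the function $\varphi$ is maximized at
$$c_*:=\begin{cases}1&\text{if }\sigma\le1/2,\\ \sqrt{(1+\sigma)/(3\sigma)}&\text{if }\sigma>1/2.\end{cases}$$
Put $\varphi_*:=\varphi(c_*)\ge1$ and $\mu:=x_0+1-\varphi_*$. Let $m_*$ be the integer nearest to $\mu$, with ties rounded up. The corrected width is
$$h_*:=\frac{2\pi}{m_*-1+c_*}.$$

**Theorem 2** *(a) If $3/2<s<4$, then $\sup_{f\in\mathcal F_s}\mathrm{Reg}_f(h_*)=O(n^{-(s+1)/3})$.*

*(b) Let $f$ be a fixed positive, non-uniform density with $r\in H^2$. Then $\mathrm{Reg}_f(h_*)=o(n^{-1})$, and*
$$\inf_h\mathrm{MISE}(h)=\mathrm{AMISE}(h_{\rm opt})-\frac{\varphi_*}{2n}+o(n^{-1}),$$
$$\mathrm{Reg}_f(h_{\rm opt})=\frac{\varphi_*-\varphi(c)}{2n}+\frac{w_n(p_m)}n+o(n^{-1}),$$
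*where $c$ and $p_m$ belong to $h_{\rm opt}$. In particular, $\limsup_n n\,\mathrm{Reg}_f(h_{\rm opt})\ge1/2$.*

The proof is in Appendix B. In the setting of (b), equal splits are optimal up to $o(n^{-1})$ exactly when $\sigma\le1/2$, that is, when $r'(0)^2$ does not exceed the average of $r'^2$. Otherwise the last bin should be shortened, but never below the fraction $1/\sqrt3$ of the others.

## 3 Optimal data-based bin width

A selector is a measurable function of the sample and of an independent random variable, with values in $(0,2\pi]$. For a class $\mathcal G$ of densities, let
$$\mathcal R_n(\mathcal G):=\inf_{\hat h}\sup_{f\in\mathcal G}\mathrm E_f\,\mathrm{Reg}_f(\hat h),\qquad \delta_n:=n^{-\min\{(s+1)/3,\,3/2\}}.$$

### 3.1 Plug-in rule and minimax rate

We estimate $R_1$ and $\sigma$ from a Fourier series. Tenreiro (2022) used such a pilot for circular kernel estimators, and the expansion of $\hat R_1$ in Appendix C is of the type used by Laurent (1996).

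**Definition 1** Let $K:=\lceil n^{1/7}\rceil$ and
$$\tilde f(\theta):=\frac1{2\pi n}\sum_{i=1}^n\Big\{1+2\sum_{j=1}^K\cos j(\theta-\theta_i)\Big\},\qquad \hat R_1:=\int_0^{2\pi}\frac{\tilde f'^2}{2\tilde f},\qquad \hat\sigma:=\frac{\pi\tilde f'(0)^2}{2\tilde f(0)\hat R_1}.$$
Compute $\hat c$ and $\hat\mu$ as $c_*$ and $\mu$, using $\hat R_1$ and $\hat\sigma$. Given a variable $Y$ independent of the sample, let $\hat m$ be the integer nearest to $\hat\mu+Y$, and put
$$\hat h_Y:=\frac{2\pi}{\hat m-1+\hat c}.$$
If $\min\tilde f\le0$, $\hat R_1=0$ or $\hat m\le1$, put $\hat h_Y:=2\pi$. The plug-in rule $\hat h_0$ corresponds to $Y=0$.

**Theorem 3** *Let $s>3/2$. Then $\sup_{f\in\mathcal F_s}\mathrm E_f\,\mathrm{Reg}_f(\hat h_0)=O(\delta_n)$. If some density satisfies all three inequalities in (B1) and (B2) strictly, then also $\liminf_n\mathcal R_n(\mathcal F_s)/\delta_n>0$.*

The upper bound is proved in Appendix C and the lower bound in Appendix E. The rule $\hat h_0$ uses none of $s$, $a$ and $L$.

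### 3.2 Exact constants

Fix a positive, non-uniform density $f_0$ whose radius function $r_0$ satisfies $|r_0|_s<L$. Put
$$\mathcal U_\varepsilon:=\{f:|r_f|_s\le L,\ \|r_f-r_0\|_\infty\le\varepsilon\},$$
$$\Lambda:=(L^2-|r_0|_s^2)^{1/2},\qquad \alpha:=\{4\pi^2R(r_0')/3\}^{1/3}.$$
Let $\zeta$ be the Riemann zeta function and $\Phi$ the standard normal distribution function. Put $\beta:=\max_{t>0}t\Phi(-t)\approx0.170$.

**Theorem 4** *Let $s>3/2$ with $s\ne3,7/2$. Then*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{\mathcal R_n(\mathcal U_\varepsilon)}{\delta_n}=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{\mathcal R_n(\mathcal U_\varepsilon)}{\delta_n}=C_s,$$
*and $\hat h_Y$ attains this value, where $C_s$ and $Y$ are as follows.*

*(a) If $3/2<s<3$, then $Y$ is uniform on $\{1,\dots,\lceil\log n\rceil\}$ and*
$$C_s=\Lambda\alpha^{-s-1}\{8\zeta(2s+2)R(r_0')\}^{1/2}.$$

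*(b) If $3<s<7/2$, then*
$$C_s=2\Lambda\alpha^{-s-1}\Big\{\sum_{l\ge1}l^{-2s-2}\int_0^{2\pi}r_0'(\theta)^2(1-\cos l\theta)\,d\theta\Big\}^{1/2},$$
*and $Y$ is uniform on $[-y_n,y_n]$ with $y_n:=\frac43\alpha C_sn^{1-s/3}$.*

*(c) If $s>7/2$, then $Y=0$ and*
$$C_s=\beta\,\frac{\{2R(r_0'')-R(r_0')^2\}^{1/2}}{2R(r_0')}.$$

The proof is in Appendices D and E. The selectors in (a) and (c) do not depend on $f_0$, $L$ or the particular $s$ in their range. The selector in (b) does, through $y_n$.

The three cases have different causes. In (a), a wave too small to be detected can favor any one of many bin numbers. In (b), such a wave can only decide between two adjacent bin numbers. In (c), aliasing is negligible, and the regret comes from the sampling error of $\hat R_1$ near a tie.

The resulting two-action problems are familiar in decision theory. The randomization in (b) is that of Manski (2007), and the constant $\beta$ appears in Hirano and Porter (2009).

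**Corollary 1** *Theorems 3 and 4 remain true, with the same constants, when the selectors and the infimum in $\mathrm{Reg}_f$ are restricted to equal splits and $\hat\sigma$ is replaced by $0$.*

The proof is at the end of Appendix E.

## 4 Numerical example

The figures below are evaluations of our formulas and are not simulation results. Consider the von Mises density with concentration one and $n=500$. Then $R_1\approx0.223$, $x_0\approx11.37$ and $\mathrm{AMISE}(h_{\rm opt})\approx0.0171$.

If the starting point is the mode, then $\sigma=0$ and $h_*=2\pi/11$. The width $h_{\rm opt}$ gives twelve bins with $c\approx0.37$. The leading term of its regret is $0.63/(2n)$, nearly 4% of the AMISE.

If the starting point is where $r$ is steepest, then $\sigma\approx1.11$, $c_*\approx0.80$ and $\varphi_*\approx1.12$. Theorem 2 then favors a last bin about one fifth shorter than the others.

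## 5 Conclusion

For densities bounded away from zero with smoothness $3/2<s<4$, we resolved the remainder in (1) into a last-bin effect, smooth corrections and aliasing. Away from the uniform density, aliasing determines the minimax regret when $3/2<s<7/2$, and sampling error determines it when $s>7/2$.

We did not treat vanishing densities or $s\le3/2$. At $s=3$ and $s=7/2$ we obtained the rate but not the constant. It also remains open whether the constant in Theorem 4(b) can be attained without knowledge of $f_0$.

## Appendix A

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,2\pi]$. The symbol $\lesssim$ denotes inequality up to a constant factor. The coefficient $7/32$ below agrees with the multinomial expansion of Sheena (2017).

**Lemma 1** *Let $\lambda=np>0$. Then $0\le\chi_n(p)\le2$, $w_n(p)=O(\lambda^{-1})$, and*
$$w_n(p)=\frac7{32\lambda}+O(n^{-1}+\lambda^{-2}).$$
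*If $p\le1/2$, then $\chi_n(p)\gtrsim\min\{\lambda,1\}$.*

*Proof* The inequality $(\sqrt\nu-\sqrt\lambda)^2\le(\nu-\lambda)^2/\lambda$ gives $\chi_n\le2$. It therefore suffices to prove the expansions for $\lambda\ge1$. With $Z=\nu/\lambda-1$, we have $\chi_n(p)=4\lambda\,\mathrm E(1-\sqrt{1+Z})$. For all $Z\ge-1$,
$$\sqrt{1+Z}=1+\frac Z2-\frac{Z^2}8+\frac{Z^3}{16}-\frac{5Z^4}{128}+\frac{7Z^5}{256}+O(Z^6).$$
Substitute the binomial moments
$$\mathrm EZ^2=\frac{1-p}\lambda,\qquad \mathrm EZ^3=\frac{(1-p)(1-2p)}{\lambda^2},\qquad \mathrm EZ^4=\frac{3(1-p)^2}{\lambda^2}+O(\lambda^{-3}),$$
and $|\mathrm EZ^5|+\mathrm EZ^6=O(\lambda^{-3})$. This gives both expansions. They imply the lower bound for large $\lambda$. For bounded $\lambda$, use $\chi_n(p)\ge2\lambda\mathrm P(\nu=0)\ge2\lambda e^{-2\lambda}$. □

**Proof of Theorem 1** All terms are bounded when $h$ is bounded below, so we may assume that $x$ is large. We call a quantity negligible if it is $O(h^{s+1+\eta})$ for some $\eta(s)>0$.

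*Step 1: decomposition.* Let $\bar r_k$ be the mean of $r$ on $B_k$, and let $\rho_k:=\sqrt{2p_k/h_k}$ be its root mean square. Put $\gamma_k:=\rho_k-\bar r_k\ge0$. For any function $g$, let $\bar g$ be the step function of its bin means, and put $D(g):=\|g-\bar g\|^2$.

On $B_k$ we have $\mathrm E\hat r^2=\rho_k^2$ and $\mathrm E\hat r=\rho_k\{1-\chi_n(p_k)/(4np_k)\}$. Expanding the square gives the identity
$$\mathrm{MISE}(h)=D(r)+\sum_kh_k\gamma_k^2+\frac1n\sum_k\Big(1-\frac{\gamma_k}{\rho_k}\Big)\chi_n(p_k).\tag{3}$$
Moreover,
$$\frac1n\sum_k\chi_n(p_k)=\frac\pi{nh}-\frac c{2n}+\frac1n\sum_kw_n(p_k).$$

*Step 2: the terms other than $D(r)$.* We have $\gamma_k=\int_{B_k}(r-\bar r_k)^2/\{h_k(\rho_k+\bar r_k)\}$. Since $r'$ is bounded, $\gamma_k=O(h^2)$. By Lemma 1,
$$\sum_kh_k\gamma_k^2=O(h^4),\qquad \frac1n\sum_k\frac{\gamma_k}{\rho_k}\chi_n(p_k)=O\Big(\frac hn\Big),\qquad \frac1n\sum_{k<m}w_n(p_k)=O((nh)^{-2}).$$
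As $h/n\le h^4+(nh)^{-2}$, these terms belong to the remainder when $s<3$.

When $s\ge3$, $r''$ is bounded. Hence $\gamma_k=h_k^2r'(\theta)^2/\{24r(\theta)\}+O(h^3)$ for $\theta\in B_k$. Also $\chi_n(p_k)=1/2+O(h+(nh)^{-1})$ for $k<m$. By Riemann summation and Lemma 1, the three sums equal, respectively,
$$\frac{h^4R(r'^2/r)}{576}+O(h^5),\qquad \frac{hR(r'/r)}{48n}+O\Big(\frac{h^2}n+\frac1{n^2}\Big),\qquad \frac{7R(1/r)}{16n^2h^2}+O(\epsilon_{n,h}).$$
Since $h^2/n\le h^5+n^{-2}h^{-1}$, these errors belong to the remainder.

*Step 3: separation of frequencies.* Put $J:=x^{9/10}$, $u:=\sum_{|j|\le J}r_je^{ij\theta}$ and $g:=r-u$. The Cauchy–Schwarz inequality gives
$$\sum_j|jr_j|\lesssim1,\qquad \|u^{(4)}\|+\sum_{|j|\le J}|j^3r_j|\lesssim J^{4-s},$$
$$\|g^{(i)}\|\lesssim J^{i-s}\quad(i\le s),\qquad \|g^{(i)}\|_\infty\lesssim J^{i+1/2-s}\quad(i<s-1/2).$$
Positive powers of $hJ$ are positive powers of $h$, up to constants. The quantity $h^2J^{1/2-s}$ has order $h^{s+1+(11-2s)/20}$ and is negligible. Now
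$$D(r)=D(u)+2\langle u-\bar u,g\rangle+D(g).$$
By the Poincaré inequality, $D(g)\le h^2\|g'\|^2\lesssim h^2J^{2-2s}$, which is negligible because $s>3/2$.

*Step 4: the low frequencies.* For an interval $B$ of length $\ell$, let $u_B$ be the mean of $u$ on $B$, and put
$$E_B(u):=\int_B(u-u_B)^2-\frac{\ell^2}{12}\int_Bu'^2+\ell^4\int_B\Big(\frac{u''^2}{180}+\frac{u'u'''}{360}\Big).$$
Take $B=[-1/2,1/2]$ and the cubic $a_0+a_1\theta+a_2\theta^2/2+a_3\theta^3/6$. Up to multiples of $a_3^2$, the three terms are
$$\frac{a_1^2}{12}+\frac{a_2^2}{720}+\frac{a_1a_3}{240},\qquad-\frac{a_1^2}{12}-\frac{a_2^2+a_1a_3}{144},\qquad\frac{a_2^2}{180}+\frac{a_1a_3}{360},$$
and their sum is zero. Comparing a general $u$ with its cubic Taylor polynomial and rescaling, we obtain
$$|E_B(u)|\lesssim\ell^6\|u'''\|_B^2+\ell^5\|u^{(4)}\|_B\sum_{i=1}^4\ell^{i-1}\|u^{(i)}\|_B,$$
where $\|\cdot\|_B$ is the norm of $L_2(B)$. Since $\|u^{(i)}\|\lesssim J^{i-1}$ for $i\ge1$ and $\|u'''\|^2\le\|u''\|\|u^{(4)}\|$, it follows that $\sum_k|E_{B_k}(u)|\lesssim h^5J^{4-s}$.

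Next, $\|u''\|_\infty^2+\|u'\|_\infty\|u'''\|_\infty\lesssim J^{4-s}$. Hence
$$\int_{B_m}u'^2=ch\,u'(0)^2-c^2h^2u'(0)u''(0)+O(h^3J^{4-s}).$$
The same bound allows us to replace $h_m^4$ by $h^4$ in the last term of $E_{B_m}$, at a cost $O(h^5J^{4-s})$. Using $\int_0^{2\pi}u'u'''=-R(u'')$, we find
$$D(u)=\frac{h^2R(u')}{12}-\frac{c(1-c^2)}{12}u'(0)^2h^3+h^4\Big\{\frac{c^2(1-c^2)}{12}u'(0)u''(0)-\frac{R(u'')}{360}\Big\}+O(h^5J^{4-s}).$$
The error is of order $h^{s+1}(hJ)^{4-s}$ and is negligible. If $s<3$, the braces are $O(J^{3-s})$, so that term is negligible too. In the terms that remain, replacing $u$ by $r$ costs $O(h^2J^{1/2-s})$ by Step 3.

*Step 5: the cross term.* Let $b(t):=t-\lfloor t\rfloor-1/2=-\sum_{l\ge1}\sin(2\pi lt)/(\pi l)$. On a full bin $B$, the function $u-\bar u-hu'b(\theta/h)$ has $L_2(B)$ norm $O(h^2\|u''\|_B)$. On the last bin it is $O(h)$ pointwise. Since $\|u''\|\|g\|+\|g\|_\infty\lesssim J^{1/2-s}$,
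$$2\langle u-\bar u,g\rangle=-\frac4x\sum_{l\ge1}\frac1l\int_0^{2\pi}u'g\sin(lx\theta)\,d\theta+O(h^2J^{1/2-s}).\tag{4}$$

Let $\omega\ge x$, and let $k$ be an integer with $|k|\le J\le x/4$. Then
$$\Big|\int_0^{2\pi}(g-\omega^{-s}r^{[s]})e^{i(\omega+k)\theta}d\theta\Big|\lesssim\sum_{j\ne0}|j|^s|r_j|\,\frac{\big||j|^{-s}\mathbf 1_{\{|j|>J\}}-\omega^{-s}\big|}{1+|j+\omega+k|}.$$
For $|j+\omega|\le\omega/2$, the numerator is $O(\omega^{-s-1}(|j+\omega+k|+J))$. For the other $j$, the denominator is at least $|j+\omega|/2$. By the Cauchy–Schwarz inequality, the sum is therefore
$$O(\omega^{-s-1}J+\omega^{-s-1/2}+\omega^{-1}J^{1/2-s}).$$

Apply this with $\omega=lx$ to each Fourier component of $u'$, and use $\sum_k|kr_k|\lesssim1$. It follows that, in the $l$-th term of (4), we may replace $g$ by $(lx)^{-s}r^{[s]}$ with a negligible total error. Replacing $u'$ by $r'$ then costs $O(h^{s+1}J^{3/2-s})$, which is also negligible. The result is $A$. Steps 1–5 together prove (2). □

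## Appendix B

From now on, $N:=n^{1/3}$, and we use $x=m-1+c$ in place of $h$. Write $M(x)$ for the MISE, and put $M^\circ(x):=M(x)-A(x)$ and $x_*:=m_*-1+c_*$. On $\mathcal F_s$, $x_0$ has order $N$ and $\sigma$ is bounded. Define the window
$$W:=\{x:|x-x_0|\le x_0/\log n\}.$$
All statements about $W$ hold equally when its radius is multiplied by a fixed positive number. Since $S_s$ is bounded and Lipschitz,
$$|A(x)|\lesssim N^{-s-1},\qquad|A(x)-A(y)|\lesssim|x-y|N^{-s-1}\qquad(x,y\in W).\tag{5}$$

Let $\Delta(c):=\varphi_*-\varphi(c)$. If $\sigma>1/2$, then $\Delta(c)=\sigma(c_*-c)^2(2c_*+c)$. Otherwise $\Delta(c)\ge(1-c)\{1-c(1+c)/2\}$. In both cases,
$$\Delta(c)\ge(c-c_*)^2/2 .\tag{6}$$
Finally, put
$$P(x):=\Delta(c)+\frac3{2x_0}\{(m-\mu)^2-(m_*-\mu)^2\}\ge0 .$$

**Lemma 2** *Let $3/2<s<4$. There is $c_0\in(0,1/2)$ such that the following hold uniformly on $\mathcal F_s$ as $n\to\infty$.*

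*(i) If $x\in W$ and $c>c_0$, then $2n\{M^\circ(x)-M^\circ(x_*)\}=(1+o(1))P(x)+o(N^{2-s})$.*

*(ii) If $x\in W$ and $c\le c_0$, then $2n\{M^\circ(x)-M^\circ(m-1)\}\ge c-o(N^{2-s})$.*

*(iii) If $x\notin W$, then $M(x)-M(\lceil x_0\rceil)\gtrsim(N\log n)^{-2}$.*

*Proof* Put $\psi(c):=c(1-c^2)$ and $q(x):=(x-x_0)^2(2x+x_0)/(2x^2)$. Then $2n\,\mathrm{AMISE}=3x_0/2+q(x)$. For $x\in W$, Theorem 1 gives
$$2nM^\circ(x)=\frac{3x_0}2+q(x)-c-\sigma\psi(c)\Big(\frac{x_0}x\Big)^3+2w_n(p_m)+2nT_2+o(N^{2-s}).\tag{7}$$

(ii) Subtract from (7) the same formula at $m-1$, where the last bin is full and $w_n=O(N^{-2})$. The result is
$$1+2w_n(p_m)+O(c)+o(N^{2-s}).$$
By Lemma 1, $1+2w_n(p_m)\ge2\chi_n(p_m)\gtrsim\min\{cN^2,1\}$. For small $c_0$ and large $n$, this exceeds any prescribed multiple of $c$.

(i) Here $w_n(p_m)=O(N^{-2})$. Let $z:=m-\mu$, and note that $x-x_0+\sigma\psi(c)=z-\Delta(c)$. Taylor expansion at $x_0$ gives
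$$q(x)+\sigma\psi(c)\Big\{1-\Big(\frac{x_0}x\Big)^3\Big\}=\frac{3\{(z-\Delta(c))^2-\sigma^2\psi(c)^2\}}{2x_0}+O\Big(\frac{1+|z|^3}{N^2}\Big).$$
The quantity $2nT_2$ differs from its value at $x_*$ by $O(|c-c_*|/N+(1+|z|)/N^2)$. Hence
$$2n\{M^\circ(x)-M^\circ(x_*)\}=P(x)+O\Big(\frac{(1+|z|)\Delta(c)}N+\frac{|c-c_*|}N+\frac{|z|^3}{N^2}\Big)+o(N^{2-s}).$$
The first error is $o(\Delta(c))$, because $|z|=o(N)$. By (6), the second is $O(\Delta(c)/\log n+N^{-2}\log n)$. For the third, put $z_*:=m_*-\mu$ and use $|z|^3\le|z_*|^3+\frac32|z|(z^2-z_*^2)$. It is therefore $o(P(x))+O(N^{-2})$. Since $s<4$, (i) follows.

(iii) For $x\le\sqrt n$, Theorem 1 with an exponent in $(3/2,2)$ gives
$$M(x)=\mathrm{AMISE}+O(h^{5/2}+n^{-1}).$$
In particular, $M(\lceil x_0\rceil)=3x_0/(4n)+O(N^{-5/2})$. The formula for $q$ now proves (iii) for $X\le x\le\sqrt n$, where $X$ is a sufficiently large constant.

For $x<X$, the bins for $kx$ refine those for $x$ whenever $k$ is a positive integer. By Steps 3–5 of Appendix A, $D(r)=h^2R_1/12+O(h^{5/2})$. Taking $k$ fixed and large shows that $D(r)$, and hence $M(x)$, is bounded below by a positive constant for $x<X$.

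For $x>\sqrt n$, (3) and Lemma 1 give $M(x)\gtrsim n^{-1}\sum_{k<m}\min\{np_k,1\}\gtrsim n^{-1/2}$. □

Parts (i) and (ii) imply
$$M^\circ(x)\ge M^\circ(x_*)-o(N^{-s-1})\qquad(x\in W).\tag{8}$$
Part (iii) shows that the regret outside $W$ is of larger order than $N^{-s-1}$.

**Proof of Theorem 2** Part (a) follows from (5), (8) and Lemma 2(iii).

For (b), take $s=2$. The Riemann–Lebesgue lemma gives $\sup_W|A|=o(n^{-1})$, so $\mathrm{Reg}_f(h_*)=o(n^{-1})$. Evaluating (7) at $x_*$ and at $x_0$ gives the two formulas.

Finally, $x_0\to\infty$, and its increments in $n$ tend to zero. Every $c\in(0,1)$ is therefore a limit point of the last-bin fractions of $h_{\rm opt}$. Along the corresponding subsequence, $n\,\mathrm{Reg}_f(h_{\rm opt})\to\Delta(c)/2$. Letting $c\downarrow0$ gives $\varphi_*/2\ge1/2$. □

## Appendix C

Let $\Omega$ be the event that each Fourier coefficient of $\tilde f$ of order $|j|\le K$ is within $K^{-5/2}$ of its mean. By Hoeffding's inequality, $\mathrm P(\Omega^c)=O(n^{-2})$. The regret never exceeds $4$, so $\Omega^c$ contributes $o(\delta_n)$ to any expected regret. In Appendices C and D, $\mathrm E'$ denotes expectation restricted to $\Omega$, and $\hat x:=2\pi/\hat h_Y$.

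**Lemma 3** *Let $3/2<s\le7/2$. Uniformly on $\mathcal F_s$, we have $\hat\mu/x_0=1+O(n^{-\eta})$ on $\Omega$ for some $\eta>0$, and*
$$\mathrm E'(\hat\sigma-\sigma)^2=o(N^{2-s}),\qquad \mathrm E'(\hat\mu-\mu)^2=\begin{cases}o(N^{3-s})&\text{if }s<3,\\ O(N^{-1})&\text{if }s\ge3.\end{cases}$$

*Proof* For $t>1/2$, products and smooth functions of functions bounded in $H^t$ are bounded in $H^t$ (Taylor 2011, Chapter 13). Thus $f$ is bounded in $H^s$, and $v:=f'/f$ and $v^2$ are bounded in $H^{s-1}$. Consequently,
$$\Psi:=-v'-v^2/2=-2r''/r$$
is bounded in $H^{s-2}$, as a distribution if $s<2$.

Let $e:=\tilde f-f$. On $\Omega$, $\|e\|_\infty+\|e'\|_\infty\lesssim K^{-1/2}+K^{3/2-s}$, which proves the first assertion. Direct algebra gives
$$\hat R_1-R_1=\langle\Psi,e\rangle+\int_0^{2\pi}\frac{(e'-ve)^2}{2\tilde f}.\tag{9}$$
Let $\Psi_K$ be the Fourier sum of $\Psi$ of order $K$. The first term in (9) equals
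$$\frac1n\sum_i\{\Psi_K(\theta_i)-\mathrm E\Psi_K(\theta_i)\}+O(K^{2-2s}).\tag{10}$$
Its variance is $O(\|\Psi_K\|^2/n)=O(K^{2(2-s)_+}/n)$.

On $\Omega$, the second term in (9) is $O(\|e\|^2+\|e'\|^2)$. Each centered empirical coefficient has fourth moment $O(n^{-2})$. By Minkowski's inequality, this term has root mean square $O(K^{2-2s}+K^3/n)$. Therefore
$$\{\mathrm E'(\hat R_1-R_1)^2\}^{1/2}\lesssim K^{2-2s}+K^3/n+K^{(2-s)_+}n^{-1/2}.$$
Since $K$ has order $N^{3/7}$, this is $o(N^{(1-s)/2})$ for $s<3$ and $O(N^{-3/2})$ for $s\ge3$.

On $\Omega$, we also have
$$|\hat\sigma-\sigma|\lesssim|e(0)|+|e'(0)|+|\hat R_1-R_1|,\qquad|\hat\mu-\mu|\lesssim N|\hat R_1-R_1|+|\hat\sigma-\sigma|.$$
The first inequality yields $\mathrm E'(\hat\sigma-\sigma)^2\lesssim K^{3-2s}+K^3/n=o(N^{2-s})$. The second then completes the proof. □

**Proof of the upper bound in Theorem 3** Since $\hat c$ maximizes $c+\hat\sigma\psi(c)$, we have $\Delta(\hat c)\le2|\hat\sigma-\sigma||\hat c-c_*|$. By (6),
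$$\Delta(\hat c)\le8(\hat\sigma-\sigma)^2.\tag{11}$$
With $E:=|\hat\mu+Y-\mu|$, rounding gives $|\hat m-\mu|\le|m_*-\mu|+2E$. Hence
$$P(\hat x)\lesssim(\hat\sigma-\sigma)^2+(E+E^2)/N.\tag{12}$$
For each $Y$ considered in this paper, $\hat x\in W$ on $\Omega$ when $n$ is large. Also $\hat c\ge1/\sqrt3>c_0$, so Lemma 2(i) applies to $\hat x$.

Take $Y=0$ and $s\le7/2$. Lemma 3 and (12) give $\mathrm E'P(\hat x)=O(N^{2-s})$. Lemma 2, (5) and (8) then give expected regret $O(N^{-s-1})$. For $s>7/2$, use $\mathcal F_s\subset\mathcal F_{7/2}$. □

## Appendix D

**Proof of the upper bounds in Theorem 4** By a diagonal argument, it suffices to consider any sequence of densities with $|r|_s\le L$ and $r\to r_0$ uniformly. Such a sequence converges in $H^t$ for every $t<s$, and hence in $C^1$. It eventually lies in $\mathcal F_s$ for some $a>0$, and $x_0/N\to\alpha$.

The functions $G:=r^{[s]}-r_0^{[s]}$ tend weakly to zero in $L_2$, so $\|G\|\le\Lambda+o(1)$. Put $e_x(\theta):=4r_0'(\theta)S_s(x\theta)$ and
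$$\Gamma(t):=8\sum_{l\ge1}l^{-2s-2}\int_0^{2\pi}r_0'(\theta)^2\cos(lt\theta)\,d\theta .$$
The Riemann–Lebesgue lemma and dominated convergence give $\Gamma(t)\to0$ as $|t|\to\infty$. They also give, uniformly in $x,y\in W$,
$$A(x)=-(\alpha N)^{-s-1}\{\langle e_x,G\rangle+o(1)\},\qquad\langle e_x,e_y\rangle=\Gamma(x-y)+o(1).\tag{13}$$
In this notation, the constants in (a) and (b) are
$$\alpha^{-s-1}\Lambda\sqrt{\Gamma(0)}\qquad\text{and}\qquad\tfrac12\alpha^{-s-1}\Lambda\sqrt{2\{\Gamma(0)-\Gamma(1)\}}.$$

(a) By (8), (13) and Lemma 2(iii),
$$\inf_xM(x)\ge M^\circ(x_*)-(C_s+o(1))\delta_n .$$
By (12) and Lemma 3, $\mathrm E'P(\hat x)=o(N^{2-s})$. Thus $\mathrm E'\{M^\circ(\hat x)-M^\circ(x_*)\}=o(\delta_n)$.

Given a sample in $\Omega$, $\hat x$ is uniform on $k=\lceil\log n\rceil$ points with spacing one. By (13), the conditional mean of $e_{\hat x}$ has squared norm
$$k^{-2}\sum_{i,j\le k}\Gamma(i-j)+o(1)=o(1).$$
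Hence $\mathrm E'A(\hat x)=o(\delta_n)$, which proves the upper bound in (a).

(b) Let $j:=\lfloor\mu\rfloor$, $x_1:=j-1+c_*$ and $x_2:=x_1+1$. Put $H(x):=P(x)/(2n)+A(x)$. We first show that
$$\inf_xM(x)\ge M^\circ(x_*)+\min\{H(x_1),H(x_2)\}-o(\delta_n).\tag{14}$$
Points outside $W$ may be discarded. By (5) and Lemma 2(ii), a point with $c\le c_0$ may be replaced by $m-1$ at a cost $o(\delta_n)$.

Among the remaining points, only those with $P(x)=O(N^{2-s})$ can improve on $x_*$. Since $s>3$, such points have $m\in\{j,j+1\}$, and $c-c_*\to0$ by (6). For the corresponding $x_i$, we have $P(x)\ge P(x_i)$ and $A(x)=A(x_i)+o(\delta_n)$. Lemma 2(i) now proves (14).

Let $I:=1$ if $\hat\mu+Y<j+1/2$, and $I:=2$ otherwise. By (12) and Lemma 3, $\mathrm E'P(\hat x)=O(N^{2-s})$. The event $\hat m\notin\{j,j+1\}$ requires $|\hat\mu-\mu|\ge1/4$. By Lemma 3 and (11), it contributes $o(\delta_n)$. Lemma 2(i), (5), (11) and (14) therefore bound the expected regret by
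$$\mathrm E'\big[H(x_I)-\min\{H(x_1),H(x_2)\}\big]+o(\delta_n).\tag{15}$$

Put $t:=3(j+1/2-\mu)/(2nx_0)$, and define $\hat t$ in the same way with $\hat\mu$ in place of $\mu$. The variable $Y':=3Y/(2nx_0)$ is uniform on $[-d,d]$, where $d=(2C_s+o(1))\delta_n$. We have $I=1$ exactly when $Y'<\hat t$. By (13) and Lemma 3,
$$H(x_2)-H(x_1)=t+b,\qquad|b|\le d+o(d),\qquad \mathrm E'|\hat t-t|=O(N^{-9/2})=o(d).$$

Suppose that $|t|>2d$. A wrong choice requires $|\hat t-t|\ge|t|/2$ and costs $O(|t|)$. By Markov's inequality, (15) is $o(d)$.

Suppose that $|t|\le2d$. Replacing $\hat t$ by $t$ changes (15) by $o(d)$. If $|t|>d$, the resulting value is $o(d)$. If $|t|\le d$, then $I=1$ with probability $(d+t)/(2d)$, and the value is at most
$$\frac{d^2-t^2}{2d}+o(d)\le\frac d2+o(d).$$
This proves the upper bound in (b).

(c) Apply Lemma 2 with an exponent in $(7/2,\min\{s,4\})$. Then $A$ and the remainders are $o(n^{-3/2})$, so the expected regret is at most
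$$(1+o(1))\,\mathrm E'P(\hat x)/(2n)+o(n^{-3/2}).$$
By Lemma 3 with exponent $7/2$, both $\Delta(\hat c)$ and the event $|\hat\mu-\mu|\ge1/2$ contribute $o(n^{-3/2})$. With $j:=\lfloor\mu\rfloor$, put
$$t_n:=\frac{3\sqrt nR_1(j+1/2-\mu)}{x_0},\qquad Z_n:=\frac{3\sqrt nR_1(\hat\mu-\mu)}{x_0}.$$
Outside that event, $\hat m\ne m_*$ requires $\hat\mu$ to cross $j+1/2$. The resulting cost is $n^{-3/2}|t_n|/(2R_1)$.

In (9), the quadratic term is $o_P(n^{-1/2})$, and the bias in (10) is $o(n^{-1/2})$. Moreover, $\Psi_K\to-2r_0''/r_0$ uniformly. The variance of this limit under $f_0$ is
$$\tau^2:=2R(r_0'')-R(r_0')^2.$$
It is positive: otherwise $r_0''/r_0$ would be constant, which is impossible for a positive, nonconstant periodic function. The Lindeberg theorem and Lemma 3 show that $Z_n\to\mathrm N(0,\tau^2)$ in distribution and that $\mathrm E'Z_n^2=O(1)$.

Along a subsequence with $|t_n|\to\infty$, Chebyshev's inequality shows that $n^{3/2}$ times the expected cost tends to zero. Along a subsequence with $|t_n|\to t<\infty$, its upper limit is at most
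$$\frac{t\,\Phi(-t/\tau)}{2R(r_0')}\le\frac{\beta\tau}{2R(r_0')}=C_s.\qquad\square$$

## Appendix E

**Proof of the lower bounds in Theorems 3 and 4** Fix a small $\varepsilon>0$. The constant $C_s$ is continuous in $r_0\in H^s$. Also, $\mathcal U_\varepsilon$ contains a neighborhood of the same type around each sufficiently long, normalized Fourier sum of $r_0$. We may therefore assume that $r_0$ is a trigonometric polynomial. To normalize a function means to rescale it so that $R(\cdot)=2$.

*Step 1: creating a tie.* Add a constant $b$ to $r_0$ and normalize. This leaves $\sigma$ unchanged and replaces $R_1$ by $2R(r_0')/R(r_0+b)$, whose derivative at $b=0$ is nonzero. Hence some $b=O(1/N)$ gives a radius function $u_n$ for which $\mu=j+1/2$ with $j$ an integer. Let $x_1:=j-1+c_*$ and $x_2:=x_1+1$, computed for $u_n$.

*Step 2: undetectable waves.* Let $3/2<s<4$ and $0<\Lambda'<\Lambda$. Fix $k$. Suppose that $G_1,\dots,G_k$ are real functions with norms at most $\Lambda'+o(1)$ and with no frequencies below $x_0/2$ in absolute value. Let $g_i$ have mean zero and satisfy $g_i^{[s]}=G_i$. Let $f_i$ have as its radius function the normalization of $u_n+g_i$. Then
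$$\|g_i\|\lesssim N^{-s},\qquad\|g_i'\|\lesssim N^{1-s},\qquad\|g_i\|_\infty+\|g_i'\|_\infty\lesssim N^{3/2-s}.$$
Since $u_n$ and $g_i$ have disjoint spectra, $f_i\in\mathcal U_\varepsilon$ for large $n$.

The squared Hellinger distance between the laws of the sample under $f_i$ and under $u_n^2/2$ is $O(nN^{-2s})=o(1)$. These laws therefore merge in total variation.

The values of $\sigma$ and $\mu$ under $f_i$ differ from those under $u_n^2/2$ by $O(N^{3/2-s})$. By the argument for (11), under each $f_i$ we have
$$P(x_1)+P(x_2)\lesssim N^{3-2s}+N^{1/2-s}=o(N^{2-s}).$$
If $s<3$, then also $P(x_1+l)=o(N^{2-s})$ for each fixed integer $l$.

Choose one of these points, $y_i$, for each $i$. By Lemma 2(i), (8) and (13), uniformly in $x\in W$,
$$\mathrm{Reg}_{f_i}(2\pi/x)\ge M(x)-M(y_i)\ge(\alpha N)^{-s-1}\{\langle e_{y_i}-e_x,G_i\rangle-o(1)\}.$$
The resulting bound on the regret also holds outside $W$, by Lemma 2(iii). The inner products are bounded. We can therefore replace all $k$ sampling laws by their common approximation and average over $i$. This gives
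$$(\alpha N)^{s+1}\mathcal R_n(\mathcal U_\varepsilon)\ge\frac1k\sum_i\langle e_{y_i},G_i\rangle-\sup_x\|e_x\|\,\Big\|\frac1k\sum_iG_i\Big\|-o(1).\tag{16}$$

For $y\in W$, the Fourier coefficients of $e_y$ at frequencies below $x_0/2$ are $O(1/N)$. Deleting them changes $e_y$ by $O(N^{-1/2})$ in $L_2$. This deletion is understood in the choices of $G_i$ below.

*Step 3: case (a).* Take $y_i:=x_1+i$ and $G_i:=\Lambda'e_{y_i}/\sqrt{\Gamma(0)}$. By (13), the first term in (16) tends to $\Lambda'\sqrt{\Gamma(0)}$. The squared norm of the average tends to
$$\frac{\Lambda'^2}{k^2\Gamma(0)}\sum_{i,l\le k}\Gamma(i-l).$$
Letting $k\to\infty$ and $\Lambda'\uparrow\Lambda$ proves (a).

*Step 4: case (b).* Take $k=2$, $y_i:=x_i$ and
$$G_2=-G_1:=\frac{\Lambda'(e_{x_2}-e_{x_1})}{\sqrt{2\{\Gamma(0)-\Gamma(1)\}}}.$$
The average of the $G_i$ vanishes, and the first term in (16) tends to $\frac12\Lambda'\sqrt{2\{\Gamma(0)-\Gamma(1)\}}$. This proves (b). The limit is positive, and this step is valid for every $3/2<s<4$. It therefore also gives the lower rate at $s=3$ and $s=7/2$.

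*Step 5: case (c).* Put $\xi:=-r_0''-R(r_0')r_0/2$. Then
$$\langle r_0,\xi\rangle=0,\qquad2\|\xi\|^2=2\langle r_0',\xi'\rangle=\tau^2.$$
For $t>0$, let $f_\pm$ have as radius functions the normalizations of $u_n\pm t\xi/\sqrt n$. Both densities lie in $\mathcal U_\varepsilon$ for large $n$.

Their values of $R_1$ differ from that of $u_n$ by $\pm(t\tau^2+o(1))/\sqrt n$, and their values of $\sigma$ differ by $O(n^{-1/2})$. Hence
$$\mu_\pm-j-\frac12=\pm\frac{x_0\,(t\tau^2+o(1))}{3\sqrt n\,R(r_0')}.$$
Apply Lemma 2 with an exponent in $(7/2,4)$. Every $x\le j+c_0$ under $f_+$, and every $x>j+c_0$ under $f_-$, has regret at least
$$n^{-3/2}\Big\{\frac{t\tau^2}{2R(r_0')}-o(1)\Big\}.$$

The limiting score of this family is $2\xi/r_0$, which has variance $\tau^2$. By Taylor expansion and the central limit theorem, the log-likelihood ratio of $f_+$ to $f_-$ converges in distribution to $\mathrm N(\pm2t^2\tau^2,4t^2\tau^2)$ under $f_\pm$. By the Neyman–Pearson lemma, the average of the two error probabilities of any test is at least $\Phi(-t\tau)-o(1)$. Thus
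$$\liminf_n n^{3/2}\mathcal R_n(\mathcal U_\varepsilon)\ge\frac{t\tau^2\,\Phi(-t\tau)}{2R(r_0')}.$$
Maximizing over $t$ proves (c).

Finally, if $f_0$ satisfies (B1) and (B2) strictly, then $\mathcal U_\varepsilon\subset\mathcal F_s$ for small $\varepsilon$. Steps 4 and 5 therefore give the lower bound in Theorem 3. □

**Proof of Corollary 1** At integers $x$, we have $c=1$, and $\sigma$ drops out of (7). Lemma 2(i) then holds with $c_*=1$, $\Delta(1)=0$ and $\mu=x_0$. Part (ii) is not needed, and part (iii) already compares with an integer. With these values, every selected point and every comparison point in Appendices C–E is an integer. Those proofs therefore apply with the same constants. □
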